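# Optimizing mutual intelligibility with few spoken trials when the teacher's production is known

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Komarova and Niyogi, an agent produces and comprehends by means of a single association matrix between $N$ signals and $M$ meanings. Their learners find a best response to a teacher by speaking to it on the order of $N^2$ or $N^2M^2$ times, depending on the feedback. We ask how much speaking is needed if the learner already knows the frequencies of events and the teacher's production matrix, as it would from a very large corpus. We obtain three answers. (1) Expected intelligibility within $\varepsilon$ of the optimum can be reached with $M(\log(NM)/\varepsilon)^{O(1)}$ trials, each of which reveals only success or failure. This holds for every finite language, with no margin and no bound on the range of the association strengths. For small $\varepsilon$ and $N\ge M\ge3$, order $M\log(2N/M)$ trials are necessary even if the teacher reveals its interpretations. (2) Identifying the best encoder exactly, at a fixed margin and with $N\ge M^2$, takes $M^2$ trials up to powers of $\log(NM)$. (3) If the teacher's production and comprehension are unrelated and $N\ge M$, even an approximately best encoder requires order $NM$ success-or-failure trials. The bounds count spoken trials only, and our learner is not computationally efficient.

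*Keywords:* Linguistic agents; Optimal communication; Language learning; Self-consistency; Query complexity

## 1. Introduction

Suppose that a learner has listened to a teacher for so long that it knows exactly how the teacher expresses every meaning. The learner can now understand the teacher as well as anyone can. It does not yet know how to make itself understood. Komarova and Niyogi [11] showed that the best response to a language is in general a different language. In particular, the signal that the teacher uses most often for a meaning need not be the one that it interprets most reliably. To find the latter, the learner has to speak and observe the result.

The same paper requires agents to be *self-consistent*: production and comprehension must come from a common association matrix. There this requirement is an obstacle to building a best response, and the estimation procedures make no use of it. But it also means that a corpus carries information about the teacher's comprehension. This raises three questions:

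- How often must the learner speak in order to be understood almost as well as possible?
- How often must it speak in order to find the best signal for every meaning?
- How much of the saving is due to self-consistency?

We answer all three up to powers of $\log(NM)$, for fixed accuracy.

### 1.1. Listening and speaking

Listening and speaking often have very different costs. A machine can read a corpus that already exists, whereas every test of whether a person understands it requires that person's attention. We therefore treat the corpus as given and count the occasions on which the learner speaks, which we call *trials*. As in [11], a trial gives *full information* if the learner sees the teacher's interpretation, and *partial information* if it sees only whether communication succeeded.

### 1.2. Main results in the context of previous work

#### 1.2.1. How many trials are needed?

Learners that respond optimally instead of imitating go back to Hurford [9] and to Oliphant and Batali [15]. Theorems 4.1 and 4.2 of [11] show that $O(N^2M^2\gamma^{-2}\log(NM))$ interactions suffice with partial information, and $O(N^2\gamma^{-2}\log(NM))$ with full information, where $\gamma$ is a margin. Speaking dominates both bounds. Estimating the comprehension matrix entry by entry, or row by row, reduces the speaking to about $NM$ and $N$ trials.

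The table gives the optimal number of trials when the production matrix is known. The accuracy or margin is a small constant, $N\ge M^2$, and powers of $\log(NM)$ are omitted.

| Teacher | Goal | Full information | Partial information |
|---|---|---|---|
| Not self-consistent | Nearly best encoder | $N$ | $NM$ |
| Self-consistent | Exactly best encoder | $M^2$ | $M^2$ |
| Self-consistent | Nearly best response | $M$ | $M$ |

The last line is our main result (Theorems 3.1 and 4.1). An encoder takes $M\log N$ bits to write down. A number of one-bit answers that exceeds this by only a polylogarithmic factor is enough to find a nearly optimal one.

This does not follow from counting parameters. Once production is known, comprehension depends on only $M$ unknown weights, but almost every available trial may have a predictable outcome. The proof of Theorem 4.2 exhibits a signal that is understood well and yet takes order $M^2$ trials to discover.

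#### 1.2.2. Related learning problems

Given its production matrix, the teacher interprets signals by a Luce, or multinomial logit, rule [13] with known offsets and unknown weights. Chierichetti et al. [3] learn a multinomial logit on $M$ items, with weights of arbitrary range, from $O(M\varepsilon^{-2}\log M)$ queries. Their learner may compare any two items. Ours is confined to the teacher's signals, each of which may involve any number of meanings with arbitrary offsets. Work on multinomial logistic bandits, such as [2], seeks a single best action and assumes bounded parameters. In the assistance games of [1], both agents learn.

Restricted comparisons also occur in generalized sorting [8], where near-linear algorithms were found recently [5,16]. In our terms that problem has noiseless signals with two meanings each and no offsets, together with a promise that the comparisons determine a total order. We know of no earlier near-linear bound for the problem studied here.

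Several of our tools are familiar. Bounding the chance that a fresh sample is not implied by earlier ones is the method of Clarkson [4], and is used for active learning in [10]. Generalization from a short description is the idea of [12]. The random marks of Section 3.1 are a variant of priority sampling [6]. The main new step is Lemma 3.5. It shows that the weights of $m$ random meanings, together with one shared set of trials, reduce the cost of a search for another meaning to about $M/m$.

Section 2 sets up the model. Section 3 constructs the learner, and Section 4 proves the lower bounds. Section 5 replaces exact knowledge of production by a finite corpus, and Section 6 concludes.

## 2. Communicability and spoken trials

### 2.1. Basic notions

Let $\mathcal S$ be a set of $N\ge2$ signals and $\mathcal M$ a set of $M\ge2$ meanings. A *language* is a probability measure $\mu$ on $\mathcal S\times\mathcal M$. Write $w_a=\sum_s\mu(s,a)$ and $Z_s=\sum_a\mu(s,a)$. The production and comprehension matrices are $P_{sa}=\mu(s,a)/w_a$ and $Q_{sa}=\mu(s,a)/Z_s$, where $0/0=0$. Self-consistency is the identity

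$$Z_sQ_{sa}=P_{sa}w_a. \tag{1}$$

Meanings arise in the world according to a distribution $\sigma$, which is unrelated to $w$. The mutual intelligibility of $\mu$ and a second language $\mu'$ is

$$F(\mu,\mu')=\tfrac12\sum_{s,a}\sigma_a\,(P_{sa}Q'_{sa}+P'_{sa}Q_{sa}).$$

An *encoder* is a map $e:\mathcal M\to\mathcal S$, and its value is $V(e)=\sum_a\sigma_aQ_{e(a)a}$. Put

$$V^*=\sum_a\sigma_a\max_sQ_{sa},\qquad A^*=\sum_s\max_a\sigma_aP_{sa},\qquad F^*=\tfrac12(A^*+V^*).$$

Then $\sup_{\mu'}F(\mu,\mu')=F^*$. This is proved in [11, Section 3] and also follows from Lemma 3.7 below. We call $F^*-F(\mu,\mu')$ the *loss* of $\mu'$.

### 2.2. Informed learners

An *informed learner* is a randomized adaptive algorithm that knows $\sigma$ and $P$, but not $w$. In a trial with partial information it chooses a pair $(s,a)$ and observes a success with probability $Q_{sa}$. In a trial with full information it chooses $s$ and observes a meaning drawn from the row $Q_s$, or nothing if this row is zero. The teacher answers different trials independently. A trial of the second kind can simulate one of the first kind.

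**Example 2.1.** Take three meanings $a,b,c$, signals $s=1,\dots,\ell$, and a hidden number $h\in\{1,\dots,\ell\}$. Let row $s$ of $\mu$, before normalization, be

$$\bigl(1,\ \ 16^{\,s-h}/4,\ \ 16^{\,h-s}/4\bigr).$$

Changing $h$ only rescales columns, so $P$ does not depend on $h$. Yet $Q_{ha}=2/3$, while $Q_{sa}\le1/5$ for all $s\ne h$. No amount of listening reveals how to say $a$.

## 3. Reaching near-optimal communicability

We write $\log$ for the logarithm to base two.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For $0<\varepsilon<1/2$ there is an informed learner with partial information which, for every finite language $\mu$ and every $\sigma$, makes at most*

$$M\,\bigl(\log(NM)/\varepsilon\bigr)^C$$

*trials. It returns an encoder $e$ with $\mathbb E\,V(e)\ge V^*-\varepsilon$ and a language whose expected loss is at most $\varepsilon$.*

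The learner keeps a set of candidate signals for each meaning and repeatedly halves it. It discards a candidate when it has evidence that competing meanings are too heavy. The proof has four steps.

1. We replace $Q$ by a table with few nonzero entries in each row (Section 3.1).
2. We learn where these entries lie (Section 3.2).
3. We show that evidence collected for $m$ meanings can be shared with all the others, provided that the weights of these $m$ meanings are guessed well (Section 3.3).
4. We test the guesses on meanings for which good signals have already been found. This doubles the number of such meanings at each stage (Section 3.4).

Zero rows and columns of $\mu$ can be seen in $P$. We delete them and renormalize $\sigma$, which can only increase the loss. (If no mass of $\sigma$ remains, there is nothing to prove.) Thus all $w_a$ and $Z_s$ are positive.

In this section $\tilde O(X)$ means at most $X(\log(NM)/\varepsilon)^{O(1)}$. Set

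$$\alpha=\frac{c\,\varepsilon}{\log(M/\varepsilon)},\qquad r=\lfloor\log N\rfloor+1,\qquad \eta=\frac{\alpha}{r},\qquad R=\Bigl\lceil \frac{C'}{\alpha^{2}}\ln\frac{NM}{\alpha}\Bigr\rceil,$$

where $c$ is a sufficiently small and $C'$ a sufficiently large absolute constant. The numbers $1/\alpha$, $r$, $1/\eta$ and $R$ are all $\tilde O(1)$.

Besides the Chernoff bounds, we use two standard facts.

- **(F1)** As $z$ ranges over $\mathbb R^m$, the values of $W$ linear forms in $z$ occur in at most $W^{2m}$ orders, ties included. Indeed, $H=\binom W2$ hyperplanes have at most $\sum_{i\le m}2^i\binom Hi\le(1+2H)^m$ sign patterns; see [14, Chapter 6].
- **(F2)** Consider $X$ functions with values in $[0,1]$ and a sample of size $n$, drawn either independently or uniformly without replacement. The expected maximum over the functions of the sample mean minus the true mean is at most $\sqrt{\ln X/(2n)}$. The same holds for the opposite difference. This follows from Hoeffding's bounds on moment generating functions [7].

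### 3.1. A sparse substitute for the comprehension matrix

A signal may fail because of many competing meanings, each of small probability. Measuring all these probabilities is too expensive, so we measure only a few columns to high precision.

For each meaning $k$, draw $R$ independent uniform points $t\in(0,1]$, and call the pairs $(k,t)$ *marks*. Let $t_k$ be the smallest point drawn for $k$, and let $c_k=\lceil R/t_k\rceil$. For a nonnegative vector $x$ indexed by meanings, define

$$\Psi(x)=\#\{\text{marks }(k,t):\ t\le x_k\}.$$

This function is nondecreasing in each coordinate.

We define two tables. Let $\hat Q_{sk}$ be the frequency of success in $c_k$ trials of $(s,k)$, and put

$$q_{sk}=\begin{cases}\hat Q_{sk}/(1+\alpha/2),&\hat Q_{sk}\ge3t_k/4,\\0,&\text{otherwise.}\end{cases}$$

Let $f_{sk}$ be $\alpha/2$ plus the frequency of success in $R$ further trials of $(s,k)$, truncated at $1$. Note that $f_{sk}>0$.

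For the analysis, we regard both tables as drawn in advance. The learner performs the trials for an entry only when it first *reads* that entry. Reading $q_{sk}$ costs $c_k$ trials, and reading $f_{sk}$ costs $R$.

**Lemma 3.2.** *With probability at least $1-\alpha$, the following statements hold for all $s$ and $k$:*

(a) $\sum_kc_k=\tilde O(M)$;

(b) $q_{sk}\le Q_{sk}\le f_{sk}\le Q_{sk}+\alpha$;

(c) *the set $L(s)=\{k:Q_{sk}\ge t_k/2\}$ has at most $3R$ elements and contains every $k$ with $q_{sk}>0$;*

(d) $\Psi\bigl((1-3\alpha)Q_s\bigr)<(1-2\alpha)R\le\Psi(q_s)$.

**Proof.** With probability at least $1-\alpha/4$, all $MR$ points exceed $\tau=\alpha/(4MR)$. The sum of $1/t$ over the points exceeding $\tau$ has mean $MR\ln(1/\tau)$. Markov's inequality now gives (a) with probability at least $1-\alpha/2$.

For fixed $x$, the count $\Psi(x)$ is a sum of independent indicators with mean $R\sum_k\min(x_k,1)$. Chernoff bounds show that each of the following fails with probability at most $2e^{-\Omega(\alpha^2R)}$:

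$$\Psi(2Q_s)\le3R,\qquad \Psi((1-3\alpha)Q_s)<(1-2\alpha)R,\qquad \Psi((1-\alpha)Q_s)\ge(1-2\alpha)R,$$

$$Q_{sk}\le f_{sk}\le Q_{sk}+\alpha,\qquad |\hat Q_{sk}-Q_{sk}|\le\tfrac\alpha4\max(Q_{sk},t_k).$$

For the last inequality, condition on the marks and use $c_kt_k\ge R$. By the choice of $R$, all these inequalities hold simultaneously with probability at least $1-\alpha/2$. Assume that they do.

If $Q_{sk}<t_k/2$, then $\hat Q_{sk}<3t_k/4$ and $q_{sk}=0$. Otherwise $\hat Q_{sk}\le(1+\alpha/2)Q_{sk}$, so $q_{sk}\le Q_{sk}$. Also $|L(s)|\le\Psi(2Q_s)$. This proves (b) and (c).

If $Q_{sk}\ge t_k$, then $\hat Q_{sk}\ge(1-\alpha/4)Q_{sk}\ge3t_k/4$, and hence $q_{sk}\ge(1-\alpha)Q_{sk}$. Every mark counted by $\Psi((1-\alpha)Q_s)$ is therefore counted by $\Psi(q_s)$. This proves (d). □

Until the end of the proof of Theorem 3.1, we fix marks and tables that satisfy (a)–(d). Probabilities refer to the remaining random choices of the learner.

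### 3.2. Locating the competing meanings

Each row of $q$ has few nonzero entries, but the learner does not know where they are. The next lemma finds short lists that usually contain them.

**Lemma 3.3.** *Let $B$ be a nonempty set of meanings, let $D$ be a known distribution on signals, and let $0<\beta<1$ with $1/\beta=\tilde O(1)$. By reading $\tilde O(|B|)$ entries of $q$ in the columns $B$, the learner can construct lists $K_B(s)\subseteq B$ of size $\tilde O(1)$, one for every signal, such that*

$$\Pr\bigl[q_{sk}>0\text{ for some }k\in B\setminus K_B(s)\bigr]\le\beta.$$

*The probability is over the construction and an independent $s\sim D$.*

**Proof.** Let $p=\lceil\log|B|\rceil+1$ and $\nu=\beta/(2p)$. For $m=1,2,4,\dots,2^{p-1}$ put

$$d_m=\min\bigl(|B|,\ \lfloor3R+|B|/(m\nu)\rfloor\bigr).$$

*A small family of rules.* Choose signals $s_1,\dots,s_m$, sets $L_1,\dots,L_m\subseteq B$ of size at most $3R$, and positive numbers $z_1,\dots,z_m$. For $k\in B$ set

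$$x_k=\min\{z_i/P_{s_ik}:\ k\notin L_i,\ P_{s_ik}>0\},$$

where $\min\emptyset=\infty$. The corresponding *rule* assigns to a signal $s$ the $d_m$ meanings of $B$ with the largest scores $P_{sk}x_k$. Here $0\cdot\infty=0$, and ties are broken in a fixed order.

Let $\mathcal H_m$ be the family of all such rules. It is known to the learner. Once the $s_i$ and $L_i$ are fixed, the rule is determined by the order of the at most $NMm$ forms $z_iP_{sk}/P_{s_ik}$. By (F1),

$$|\mathcal H_m|\le N^m(M+1)^{3Rm}(NMm)^{2m},\qquad\text{so}\qquad\ln|\mathcal H_m|=\tilde O(m).$$

*The family contains a good rule.* Define $Y_k(s)=Z_s/P_{sk}$ if $P_{sk}>0$ and $k\notin L(s)$, and $Y_k(s)=\infty$ otherwise. Draw $s_0,\dots,s_m$ independently from $D$. For $i\ge1$ take $L_i=L(s_i)\cap B$ and $z_i=Z_{s_i}$, so that $x_k=\min_{i\ge1}Y_k(s_i)$.

By (1), we have $Z_s/P_{sk}=w_k/Q_{sk}$ whenever $P_{sk}>0$. Thus $x_k>2w_k/t_k$ for all $k\in B$, whereas $Z_{s_0}/P_{s_0k}\le2w_k/t_k$ for $k\in L(s_0)$. It follows that the set

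$$U=\{k\in B:\ P_{s_0k}x_k>Z_{s_0}\}$$

contains $L(s_0)\cap B$.

If $k\in U\setminus L(s_0)$, then $Y_k(s_0)$ is the strict minimum of $m+1$ independent, identically distributed values. This has probability at most $1/(m+1)$. By Markov's inequality and Lemma 3.2(c), we have $|U|\le d_m$ with probability at least $1-\nu$. In that case the list of $s_0$ contains $U$, because $U$ consists of the meanings with the highest scores.

Averaging over $s_1,\dots,s_m$, we find a rule in $\mathcal H_m$ whose list contains $L(s)\cap B$ outside a set of signals of $D$-measure at most $\nu$.

*Finding a good rule.* Start with the lists $K(s)=B$, and take the values of $m$ in increasing order. At step $m$, draw $1+\lceil\nu^{-2}\ln|\mathcal H_m|\rceil$ fresh signals from $D$. For each of them read $q_{sk}$ for all $k\in K(s)$.

Say that a rule *errs* on $s$ if it omits some $k\in K(s)$ with $q_{sk}>0$. Replace $K$ by a rule in $\mathcal H_m$ with the fewest errors on the sample. The expected sample error rate of this rule is at most that of the good rule, hence at most $\nu$. By (F2), its expected error rate under $D$ is at most $2\nu$.

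Each step therefore adds at most $2\nu$ to the probability of omitting a nonzero entry, and the total is at most $2\nu p=\beta$. Step $m$ reads $\tilde O(m)\,(3R+2|B|/(m\nu))$ entries. This is $\tilde O(|B|)$, since $m\le2|B|$. The final lists have size at most $3R+1/\nu$. □

### 3.3. Halving the sets of candidates

A *batch* is a sequence of meanings $a_1,\dots,a_n$, possibly with repetitions. Each index $i$ has a set of candidates $C_i\subseteq\{s:P_{sa_i}>0\}$, and is *active* if $C_i\ne\emptyset$. Fix an integer $m$ with $0\le m\le n$.

Divide $\mathcal M$ into *classes* according to the value of $\lfloor\log c_k\rfloor$. By Lemma 3.2(a) there are $J=\tilde O(1)$ classes $B$, and

$$\sum_B|B|\max_{k\in B}c_k=\tilde O(M). \tag{2}$$

A *round* consists of the following four operations. It does nothing if no index is active.

**Probes.** For each active $i$, draw $\lceil1/\eta\rceil$ independent uniform candidates $s\in C_i$ and read $f_{sa_i}$. Let $\theta_i$ be the largest value read.

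**Lists.** Let $D$ be the distribution of a uniform candidate of a uniform active index. Apply Lemma 3.3 to each class, with $\beta=\eta/J$.

**Surveys.** To *survey* an index $i$, draw for each class $B$ a Poisson number of independent uniform candidates $s\in C_i$, with mean

$$\lambda_B=\frac{J|B|}{(m+1)\eta}.$$

For each candidate drawn for $B$, read $f_{sa_i}$ and the entries $q_{sk}$ with $k\in K_B(s)$. The result of the survey is the vector $x$ given by

$$x_k=\max\frac{q_{sk}P_{sa_i}}{f_{sa_i}P_{sk}}.$$

The maximum is over the positive entries $q_{sk}$ examined in this survey, and is zero if there are none. By (1) and Lemma 3.2(b),

$$w_{a_i}x_k\le w_k\quad\text{for all }k. \tag{3}$$

Make one survey of every active index $i$, with result $x^i$. In addition, draw $m$ independent uniform active indices $i_1,\dots,i_m$ and survey them afresh, with results $\bar x^1,\dots,\bar x^m$. We call these the *reference surveys*.

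**Filters.** Let $z\in(0,\infty)^m$ be a guess of the weights of the reference meanings, and let $y>0$ be a guess of $w_{a_i}$. Define

$$v_k=\max\Bigl(x^i_k,\ \max_{j\le m}\frac{z_j\bar x^j_k}{y}\Bigr),\qquad S_i(z,y)=\Bigl\{s\in C_i:\ \Psi\Bigl(\Bigl(\frac{\theta_iP_{sk}v_k}{P_{sa_i}}\Bigr)_k\Bigr)<(1-2\alpha)R\Bigr\}.$$

For fixed $z$, these sets increase with $y$. Let $C_i(z)$ be the largest of them that has at most $|C_i|/2$ elements. If there is none, or if $i$ is inactive, let $C_i(z)=\emptyset$. Computing the filters requires no trials.

**Remark 3.4.** A survey bounds the weights from below, but only in units of the surveyed meaning's own weight. The vector $z$ converts the reference surveys to a common unit. It has only $m$ coordinates, however much information these surveys contain.

**Lemma 3.5.** *A round has the following properties.*

(a) *It uses $\tilde O(M+n+nM/(m+1))$ trials in expectation.*

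(b) *As $z$ varies, the tuple $(C_1(z),\dots,C_n(z))$ takes at most $(n^2NMR)^{2m}$ values.*

(c) *Let $z^*_j=w_{a_{i_j}}$. There is a random set $\mathcal E$ of indices, with $\mathbb E|\mathcal E|\le6\eta n$, such that for every active $i\notin\mathcal E$,*

$$C_i(z^*)\supseteq\{s\in C_i:\ f_{sa_i}>\theta_i+4\alpha\}.$$

**Proof.** (a) The probes cost $\tilde O(n)$. By (2), the lists cost $\tilde O(M)$, and each of the at most $n+m$ surveys costs $\tilde O(M/(m+1))$ in expectation.

(b) In the definition of $S_i(z,y)$, a mark $(k,t)$ is counted for $s$ if and only if $t\le\theta_iP_{sk}x^i_k/P_{sa_i}$ or

$$y\le z_j\,\frac{\theta_iP_{sk}\bar x^j_k}{t\,P_{sa_i}}\quad\text{for some }j.$$

The right-hand sides are at most $n\cdot N\cdot MR\cdot m\le n^2NMR$ linear forms in $z$. Each is either identically zero or positive for all positive $z$. Their order determines, for every $i$, the chain of sets obtained as $y$ increases. Now apply (F1).

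(c) Write $S_i^*=S_i(z^*,w_{a_i})$, and let $\mathcal E$ consist of the active indices with $|S_i^*|>|C_i|/2$. For every other active index, $C_i(z^*)\supseteq S_i^*$.

We first show that good candidates belong to $S_i^*$. Let $a=a_i$, and let $s\in C_i$ satisfy $f_{sa}>\theta_i+4\alpha$. Then $\theta_i<Q_{sa}-3\alpha\le(1-3\alpha)Q_{sa}$. With the correct guesses, (3) gives $v_k\le w_k/w_a$. By (1),

$$\frac{\theta_iP_{sk}v_k}{P_{sa}}\le\frac{\theta_iQ_{sk}}{Q_{sa}}\le(1-3\alpha)Q_{sk}.$$

Lemma 3.2(d) shows that $s\in S_i^*$.

It remains to bound $\mathbb E|\mathcal E|$. Independently of the round, draw a uniform active index $i_0$ and a uniform $s_0\in C_{i_0}$. By Markov's inequality it is enough to prove that

$$\Pr[s_0\in S^*_{i_0}]\le3\eta. \tag{4}$$

Condition on the lists. For $k$ in a class $B$, an active index $i$ and a candidate $s\in C_i$, define

$$X_k(i,s)=\begin{cases}\dfrac{w_{a_i}q_{sk}P_{sa_i}}{f_{sa_i}P_{sk}},&k\in K_B(s)\text{ and }q_{sk}>0,\\[2mm]0,&\text{otherwise.}\end{cases}$$

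Put $a=a_{i_0}$, and let $v$ be the vector used in $S^*_{i_0}$. Then $w_av_k$ is the largest value of $X_k$ on the pairs drawn for $B$ in $m+1$ surveys, namely the survey of $i_0$ and the reference surveys. It is zero if no pair was drawn.

The indices $i_0,\dots,i_m$ are independent and identically distributed. Condition on their multiset, and let $\pi$ be the distribution of a pair $(i,s)$ with $i$ uniform in this multiset and $s$ uniform in $C_i$. By symmetry, $(i_0,s_0)$ has distribution $\pi$.

Whichever member of the multiset is $i_0$, the pooled pairs drawn for $B$ form a Poisson process of intensity $(m+1)\lambda_B\pi$. Thus they are $T$ independent draws from $\pi$, independent of $(i_0,s_0)$, where $T$ is Poisson with mean $(m+1)\lambda_B$. Hence

$$\Pr[X_k(i_0,s_0)>w_av_k]\le\mathbb E\,\frac1{T+1}\le\frac1{(m+1)\lambda_B}=\frac{\eta}{J|B|}.$$

Each of the following three events now has probability at most $\eta$:

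- $X_k(i_0,s_0)>w_av_k$ for some $k$, by summing the last bound;
- the lists of $s_0$ omit some $k$ with $q_{s_0k}>0$, by Lemma 3.3;
- $f_{s_0a}>\theta_{i_0}$, by symmetry between $s_0$ and the probes.

If none of them occurs, then for every $k$,

$$\frac{\theta_{i_0}P_{s_0k}v_k}{P_{s_0a}}\ge\frac{\theta_{i_0}}{f_{s_0a}}\,q_{s_0k}\ge q_{s_0k}.$$

By Lemma 3.2(d), $s_0\notin S^*_{i_0}$. This proves (4). □

### 3.4. Using the meanings already learned

Let $n_*$ be the least power of two with $n_*\ge M/\alpha^2$, and put

$$\Gamma=\lceil2r\alpha^{-2}\ln(n_*^2NMR)\rceil=\tilde O(1).$$

A *search* on a batch of size $n\le n_*$ starts from $C_i=\{s:P_{sa_i}>0\}$ and performs $r$ rounds with $m=\lfloor n/\Gamma\rfloor$. Each round uses its own independent random bits. After a round, the candidate sets are replaced by one of the tuples $(C_i(z))_i$. Since $2^r>N$, all the sets are empty at the end. For each $i$ the search returns the probe $\hat s_i$ with the largest value of $f_{sa_i}$ over all rounds.

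Since $n/(m+1)\le\Gamma$, a search uses $\tilde O(M)$ trials in expectation.

Number the available tuples in each round in lexicographic order, and call the sequence of $r$ chosen numbers the *advice*. A number that is out of range selects the first tuple. By Lemma 3.5(b), the advice ranges over a fixed set of size at most

$$(n^2NMR)^{2mr}\le e^{\alpha^2n}. \tag{5}$$

For a fixed batch and fixed random bits, the output is a function of the advice alone.

**Lemma 3.6.** *Suppose that, before a search, the learner is given a set $I$ of indices and target signals $s_i^*$ with $P_{s_i^*a_i}>0$ for $i\in I$. At an additional cost of $\tilde O(n)$ trials, it can choose the advice round by round so that*

$$\mathbb E\sum_{i\in I}f_{\hat s_ia_i}\ge\sum_{i\in I}f_{s_i^*a_i}-10\alpha n.$$

*If $m=0$, the inequality holds even when the targets are unknown to the learner.*

**Proof.** Read the entries $f_{s_i^*a_i}$. Say that a tuple *loses* $i\in I$ if $s_i^*\in C_i\setminus C_i(z)$ and $f_{s_i^*a_i}>\theta_i+4\alpha$. In each round choose a tuple that loses the fewest indices. When $m=0$ there is only one tuple, so this requires no knowledge of the targets.

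By Lemma 3.5(c), the expected number of indices lost in all rounds is at most $6\eta nr=6\alpha n$. Every target is eventually removed from its candidate set. If $i$ is never lost, then $\theta_i\ge f_{s_i^*a_i}-4\alpha$ in the round in which this happens. Since $0\le f\le1$, the inequality follows. □

### 3.5. From an encoder to a language

The learner must itself be self-consistent. The construction in [11] relies on the absence of loops in an exactly optimal pair of encoder and decoder. An approximately optimal encoder may create loops. We remove them using the cancellation that underlies [11, Lemma 3.2].

**Lemma 3.7.** *Given an encoder $e$, the learner can read at most $2M$ entries of $f$ and construct a language $\mu'$ with*

$$F(\mu,\mu')\ge\tfrac12\bigl(A^*+V(e)\bigr)-2\alpha.$$

**Proof.** Let $d(s)$ be a meaning that maximizes $\sigma_aP_{sa}$. Draw the arrows $a\to e(a)$ and $s\to d(s)$. Each component of this directed graph has exactly one cycle. Consider a cycle

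$$a_1\to s_1\to a_2\to\dots\to a_\ell\to s_\ell\to a_1,\qquad\ell\ge2,$$

with indices taken modulo $\ell$.

We claim that $\sigma_{a_i}Q_{s_{i-1}a_i}\ge\sigma_{a_i}Q_{s_ia_i}$ for some $i$. This is clear if one of the right-hand sides is zero. Otherwise, multiply the inequalities

$$\sigma_{a_i}P_{s_{i-1}a_i}\ge\sigma_{a_{i-1}}P_{s_{i-1}a_{i-1}}>0$$

around the cycle and use (1). The factors $\sigma$, $w$ and $Z$ cancel, leaving $\prod_iQ_{s_{i-1}a_i}\ge\prod_iQ_{s_ia_i}$. The claim follows.

Choose $j$ to maximize $\sigma_{a_j}(f_{s_{j-1}a_j}-f_{s_ja_j})$, and redefine $e(a_j)=s_{j-1}$. By Lemma 3.2(b), this decreases $V(e)$ by at most $\alpha(\sigma_{a_i}+\sigma_{a_j})$. The cycles are disjoint, so treating all of them costs at most $2\alpha$. Every cycle now has length two.

As in [11], we finish with powers of a small parameter. Let $\xi=\alpha/(N+M)$. If a vertex is at distance $h$ from its cycle, give the pair formed by that vertex and its successor the weight $\xi^h$. The two vertices of a cycle define the same pair, of weight one. Give all other pairs weight zero, and normalize to obtain $\mu'$.

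At each vertex, every other incident pair has at most $\xi$ times the weight of the vertex's own arrow. That arrow therefore has conditional probability at least $1-\alpha$. Hence $F(\mu,\mu')\ge\frac12(A^*+V(e)-2\alpha)-\alpha$, where $e$ is the original encoder. □

### 3.6. Proof of Theorem 3.1

The learner performs one search for each $n=1,2,4,\dots,n_*$, on a batch of $n$ independent meanings with distribution $\sigma$. Let

$$G_n=\mathbb E\,\frac1n\sum_{i=1}^nf_{\hat s_ia_i}.$$

For $n=1$ we have $m=0$. Apply Lemma 3.6 with a target that maximizes $Q_{sa_1}$. Since $f\ge Q$, we get $G_1\ge V^*-10\alpha$.

For $n\ge2$, take the preceding batch, add $n/2$ fresh meanings, and shuffle uniformly. Let $I$ be the set of positions of the old meanings, and use the signals returned by the preceding search as their targets. By Lemma 3.6,

$$\mathbb E\,\frac2n\sum_{i\in I}f_{\hat s_ia_i}\ge G_{n/2}-20\alpha.$$

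Now condition on the shuffled batch and on the random bits of the new search. Because the meanings are independent and identically distributed, $I$ is still a uniform subset of size $n/2$. Each advice sequence determines a fixed vector $(f_{\hat s_ia_i})_{i\le n}\in[0,1]^n$.

By (5) and (F2), the expected maximum, over all advice, of the mean on $I$ minus the mean on the whole batch is at most $\alpha$. This covers the advice actually chosen, however it depends on $I$ and on the targets. Therefore

$$G_n\ge G_{n/2}-21\alpha.$$

After the last search, let $e(a)$ be the signal with the largest $f_{sa}$ among those returned for copies of $a$. If $a$ is absent from the batch, choose $e(a)$ arbitrarily. The empirical distribution $\hat\sigma$ of the last batch satisfies $\mathbb E\|\hat\sigma-\sigma\|_1\le\sqrt{M/n_*}\le\alpha$. Using $Q\ge f-\alpha$, we obtain

$$\mathbb E\,V(e)\ge G_{n_*}-2\alpha\ge V^*-12\alpha-21\alpha\log n_*.$$

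Lemma 3.7 then gives a language of expected loss $O(\alpha\log n_*)$.

Whenever the conclusions of Lemma 3.2 hold, the expected number of trials is at most some fixed $T_0=\tilde O(M)$. Let the learner stop, with an arbitrary output, before it exceeds $T_0/\alpha$ trials. This rule and the possible failure of Lemma 3.2 add at most $2\alpha$ to each of the two expected errors. Both errors are thus $O(\alpha\log(M/\alpha))$, which is at most $\varepsilon$ when $c$ is small enough. □

## 4. Limits on further improvement

### 4.1. Near-optimal communication

**Theorem 4.1.** *Let $3\le M\le N$ and let $\sigma$ be uniform. An informed learner whose expected loss is at most $1/250$ for every teacher needs $\Omega(M\log(2N/M))$ trials, even with full information.*

**Proof.** Let $g=\lfloor M/3\rfloor\ge M/5$ and $\ell=\lfloor N/g\rfloor\ge3$. Take $g$ disjoint copies of Example 2.1, with independent uniform hidden numbers $h_1,\dots,h_g$. Leave the remaining signals and meanings unused. All these teachers have the same production matrix.

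In copy $i$, draw a signal $\hat h_i$ from the learner's final production distribution for the meaning $a$. If the learner does not express $a$, count this as a wrong guess. Let $p$ be the average of the probabilities $\Pr[\hat h_i=h_i]$. The expected loss is at least

$$\frac g{2M}\Bigl(\frac23-\frac15\Bigr)(1-p)\ge\frac7{150}(1-p),$$

so $p\ge0.9$. By independence of the $h_i$ and Fano's inequality, the mutual information between $(h_i)$ and $(\hat h_i)$ is at least $g(p\ln\ell-\ln2)\ge\frac14g\ln\ell$.

Each trial has at most three possible outcomes. Thus $T$ trials convey at most $T\ln3$ nats, and $T\ge\frac15g\ln\ell$. □

### 4.2. Exact identification of the best encoder

The learners of [11] identify the best encoder exactly. Say that a teacher has *comprehension margin* $\gamma$ if, in each column of $Q$, the largest entry exceeds all the others by at least $\gamma$. This is the half of the margin condition of [11] that concerns speaking.

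**Theorem 4.2.**

(a) *For teachers with comprehension margin $\gamma$, an informed learner with partial information can find the best encoder, with probability at least $2/3$, in $M^2(\log(NM)/\gamma)^{O(1)}$ trials.*

(b) *If $M\ge24$ and $N\ge M^2$, this task requires at least $\frac14\lfloor M/4\rfloor^2$ trials, even with full information and $\gamma=1/4$.*

**Proof.** (a) The outcomes of trials do not depend on $\sigma$. For each meaning $a$, run the learner of Theorem 3.1 with $\sigma$ concentrated on $a$ and $\varepsilon=\gamma/4$. By Markov's inequality, it finds the best signal for $a$ with probability at least $3/4$. Take the majority of $O(\log M)$ independent runs.

(b) Let $g=\lfloor M/4\rfloor\ge6$ and $\lambda=g^2$. Single out meanings $a_i,a_i',b_i,b_i'$ for $1\le i\le g$. Form an association matrix with the following signals:

- for each $i,j$, a signal $s_{ij}$ with weight $1$ on $a_i$ and weight $\lambda^3/2$ on each of $b_j,b_j'$;
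- for each $i$, a signal $u_i$ with weight $1$ on each of $a_i,a_i'$;
- for each meaning other than $a_1,\dots,a_g$, a private signal with weight $1$ on that meaning alone.

This uses $g^2+M\le N$ signals. The teacher $\mu_{ij}$ is obtained by multiplying the columns $a_i,a_i'$ by $\lambda^2$, dividing the columns $b_j,b_j'$ by $\lambda^2$, and normalizing. All these teachers have the same production matrix.

The teacher $\mu_{ij}$ interprets $s_{ij}$ as $a_i$ with probability $\lambda/(\lambda+1)$. It interprets any other $s_{kl}$ as $a_k$ with probability at most $1/(\lambda+1)$. It divides each $u_k$ evenly between $a_k$ and $a_k'$, and gives $b_l$ and $b_l'$ equal probability on each $s_{kl}$.

The best signal is therefore $s_{ij}$ for $a_i$, it is $u_k$ for the other $a_k$, and it is the private signal for every remaining meaning. The margin is at least $1/4$.

Consider a fictitious listener that interprets every $s_{kl}$ as $b_l$ or $b_l'$ with equal probability, and treats the other signals as the teachers do. Run a learner with $T$ trials against this listener, and choose $(i,j)$ uniformly and independently. The learner utters $s_{ij}$ with probability at most $T/g^2$. It outputs $s_{ij}$ for $a_i$ with probability at most $1/g$.

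On each signal other than $s_{ij}$, the listener and $\mu_{ij}$ differ by at most $1/\lambda$ in total variation. Coupling the two runs, we see that the probability of success against the random teacher is at most

$$\frac T{g^2}+\frac1g+\frac T\lambda\le\frac{2T}{g^2}+\frac16.$$

This reaches $2/3$ only if $T\ge g^2/4$. □

### 4.3. Teachers that are not self-consistent

Suppose now that $P$ is fixed and known, but that $Q$ may be any matrix whose rows are probability distributions. Direct estimation finds an encoder of value at least $V^*-\varepsilon$ in about $NM/\varepsilon^2$ trials with partial information, or $N/\varepsilon^2$ with full information, up to logarithms. A standard search argument shows that the dependence on $N$ and $M$ cannot be improved.

**Theorem 4.3.** *Let $10\le M\le N$, with $M$ even and $\sigma$ uniform. A learner that achieves $\mathbb E\,V(e)\ge V^*-1/10$ for every such $Q$ needs at least $NM/60$ trials with partial information, and at least $N/5$ with full information.*

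**Proof.** Call half of the meanings *rare*. Give each signal, independently, one fixed interpretation. It is each rare meaning with probability $1/N$, and is otherwise uniform among the other meanings. No meaning has probability above $2/M$. The expected number of rare meanings that have a signal is at least $(1-e^{-1})M/2>0.3M$. The learner must therefore encode at least $0.2M$ rare meanings correctly in expectation.

With partial information, help the learner by revealing a signal's interpretation at its first success or at its $\lceil M/4\rceil$-th trial, whichever comes first. While the interpretation is hidden, the failures exclude prior probability at most $1/2$. Each rare meaning then has conditional probability at most $2/N$.

Hence a trial reveals a rare interpretation with probability at most $2/N$, unless it is the $\lceil M/4\rceil$-th trial of its signal. In that case the probability is at most $M/N$, and at most $4T/M$ of $T$ trials are of this kind. In expectation, at most $6T/N$ rare interpretations are revealed.

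Signals that remain hidden encode at most $(M/2)(2/N)\le0.1M$ rare meanings correctly in expectation. Thus $6T/N\ge0.1M$.

With full information, each trial reveals a new rare interpretation with probability at most $M/(2N)$. The same count gives $TM/(2N)\ge0.1M$. □

Every $Q$ in this proof is the comprehension matrix of the language $Q/N$. The bounds therefore also apply to a learner that faces a self-consistent teacher but has never listened to it. Theorem 3.1 needs both self-consistency and the corpus.

## 5. Implications for learning from a corpus

Exact knowledge of $P$ can be replaced by a finite amount of listening, with no increase in speaking.

**Corollary 5.1.** *Suppose that $\sigma$ is known and positive, and that every nonzero product $\sigma_aP_{sa}$ is at least a known number $\rho$. Then $\rho^{-1}(M\log N/\varepsilon)^{O(1)}$ utterances of the teacher, followed by the number of trials in Theorem 3.1, suffice for expected loss at most $2\varepsilon$. Only partial information is needed in either phase.*

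**Proof.** As in [11, Section 4.1.2], let the listener guess meanings uniformly and keep the successful guesses. Each utterance then yields the labeled pair $(s,a)$ with probability $\sigma_aP_{sa}/M$.

Let $T$ be the bound of Theorem 3.1, and let $\zeta$ be a small constant times $\varepsilon/T$. After $O(M\rho^{-1}\zeta^{-2}\ln(NM/\varepsilon))$ utterances, normalize the columns of the table of counts to obtain $\hat P$. By Chernoff bounds, with probability at least $1-\varepsilon/2$, the matrix $\hat P$ has the same support as $P$ and agrees with it entrywise within a factor $e^{\pm\zeta}$.

On this event, the language $\hat\mu(s,a)=\hat P_{sa}w_a$ has production matrix $\hat P$. Its comprehension matrix agrees with $Q$ within a factor $e^{\pm2\zeta}$. Run the learner of Theorem 3.1 with input $\hat P$. Its runs against $\mu$ and against $\hat\mu$ differ by $O(T\zeta)$ in total variation. Moreover, $|F(\mu,\mu')-F(\hat\mu,\mu')|=O(\zeta)$ for every $\mu'$. The expected loss is at most $\varepsilon+\varepsilon/2+O(T\zeta)\le2\varepsilon$. □

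**Remarks.**

1. The corpus is large, since $1/\rho$ is at least the number of signals in use. We do not claim a reduction in the total number of interactions.
2. The estimates of [11] are balanced when the learner speaks $N^2$ times as often as it listens. Corollary 5.1 shows that, for approximate optimality, all but a polylogarithmic part of the dependence on $N$ can be moved to listening.

## 6. Conclusions

A corpus does not tell a learner how to be understood, but for a self-consistent teacher it leaves little to be found out. At fixed accuracy, a polylogarithmic number of success-or-failure trials per meaning is sufficient, and a bound linear in $M$ is necessary. Seeing the teacher's interpretations saves at most a polylogarithmic factor in the worst case. Insisting on the exactly best encoder raises the cost to $M^2$, and dropping self-consistency raises it to $NM$ with partial information.

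Two questions remain open. We have not determined the optimal powers of $\log N$ and $1/\varepsilon$. Also, our learner searches exponentially large families of rules and filters, and we do not know whether a near-linear number of trials can be achieved in polynomial time.
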